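# Persistent Sparsity in Main Effect Factor Models: Minimax Estimation and Sharp Limits of Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In a main effect factor model for $p\times q$ matrices observed at $T$ dates, sparse main effects are identified by setting their minimum to zero. Existing guarantees for this identification do not improve when the zeros persist over time. We determine how much persistence helps. The loadings are centered, and the noise is any jointly sub-Gaussian array with known variance proxy $\sigma^2$. At each date at least $n\le p/2$ unknown rows have zero effect, and these zeros form at most $nT/L$ spells. The grand mean and the nonzero effects may vary arbitrarily over time.

We show that the rows contribute a term of order $\sigma^2q^{-1}\{1/n+\log(ep/n)/L\}$ to the minimax mean squared error of the grand mean, and the columns an analogous term. The rate is attained without knowledge of $n$ or $L$, and by a convex program when a fixed fraction of the effects is zero.

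For sparsity recovery, let the spell bound apply to all zeros, let nonzero effects be at least $m$, and put $\kappa=qm^2L/\sigma^2$. Errors at each date are divided by $n$ and capped at one. For bounded $qm^2/\sigma^2$ and $p,T/L\to\infty$, the minimax risk vanishes if and only if $\kappa/\log(ep/n)\to\infty$. It is asymptotic to $2\log\kappa/\kappa$ if $n\asymp p$ and $\kappa\to\infty$. It is asymptotic to $\min\{1,2\log(p/n)/\kappa\}$ if each date has exactly $n\le p^{1-c}$ zeros and $\kappa\le p^{o(1)}$. Polynomial-time rules that know $(m,n,L)$ attain these limits. In contrast, the doubly adaptive fused Lasso with non-random tuning can be asymptotically no better than guessing when $qm^2\log p/\sigma^2\to0$, however long the spells are.

## 1 Introduction

Factor models summarize a large panel through a few common shocks (Bai and Ng, 2002), and their matrix versions do so for data indexed by two classifications, such as regions and industries (Wang et al., 2019; Chen and Fan, 2023). In many applications, the question of interest is which units depart from a common baseline, and when. Such departures are often small in any single period, but they last for many periods.

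**Related literature and motivation.** Lam and Cen (2024) introduced the main effect factor model (MEFM)

$$
\mathbf X_t=\mu_t\mathbf 1_p\mathbf 1_q^\top+\boldsymbol\alpha_t\mathbf 1_q^\top+\mathbf 1_p\boldsymbol\beta_t^\top+\mathbf C_t+\mathbf E_t,\qquad t\in[T]. \tag{1.1}
$$

Here $\mu_t$ is the grand mean, $\boldsymbol\alpha_t$ and $\boldsymbol\beta_t$ are the row and column main effects, $\mathbf C_t=\mathbf A_r\mathbf F_t\mathbf A_c^\top$ has centered loadings, and $\mathbf E_t$ is noise. Liu et al. (2026) give a multilevel version.

To make sparsity meaningful, Cen et al. (2025) identify the model by $\min\{\boldsymbol\alpha_t\}=\min\{\boldsymbol\beta_t\}=0$, a normalization also familiar from production frontiers (Cornwell et al., 1990). They argue that zeros should come in blocks of consecutive dates while the nonzero values remain unrestricted. Their doubly adaptive fused Lasso (DAFL) is designed for this structure.

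The lengths of the blocks, however, play no part in their guarantees. Their grand mean estimator has squared error of order $\log p/q+\log q/p$, against $1/(pq)$ under sum-to-zero identification. Their exact recovery theorem requires the smallest nonzero effect $m$ to satisfy $qm^2\gg\log(pT)$, and at that level thresholding each entry already succeeds. This leaves open whether persistence can reduce the cost of minimum identification, and how weak a persistent effect can be and still be found.

Two lines of work are close to these questions. The first concerns contamination. At a single date, estimating the baseline is the one-sided contamination problem of Carpentier et al. (2021). Their results show that only logarithmic accuracy is possible when a fixed fraction of the units is shifted. In multivariate robust estimation, a minority of outliers causes a Euclidean bias that does not grow with the dimension (Chen et al., 2018; Diakonikolas et al., 2019; Diakonikolas et al., 2025). With a majority of outliers, one can in general only return a list of candidates (Charikar et al., 2017). In (1.1), most rows may be shifted at each date, and every row may be shifted at some date.

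The second line concerns signals supported on intervals. Sharp boundaries for detecting and identifying sparse segments are given by Arias-Castro et al. (2005) and Jeng et al. (2010). Brunel (2018) finds the minimax order for estimating one segment, and Cao and Wu (2022) locate well-spaced clusters of unequal signals. Butucea et al. (2018) study minimax Hamming risk without temporal structure, and Kaddouri and Ndaoud (2026) study clustering risk in slowly mixing hidden Markov models. These settings have no unrestricted baseline at each date. In (1.1), the baseline is defined by the very zeros that are to be recovered.

**Contributions and organization.** We describe persistence by the number $n$ of zeros guaranteed at each date and a typical spell length $L$. Under jointly sub-Gaussian noise with known proxy $\sigma^2$, we obtain three results.

1. We find the minimax rates for the grand mean and the main effects, for all $1\le n\le p/2$ and $1\le L\le T$ (Theorem 2). The rate of Cen et al. (2025) is the case $n=L=1$. The sum-to-zero rate $1/(pq)$ is recovered when zeros are plentiful and long-lived.
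2. For weak signals and $T\ge4L$, we find the order of the minimax risk of sparsity recovery, for a loss that caps the errors at each date (Theorem 3). Consistency is possible exactly when $qm^2L/\sigma^2\gg\log(ep/n)$. In long samples we also find the leading constant in two regimes, one with plentiful zeros and one with a known small number of zeros (Theorem 4). In both, the unknown grand mean costs nothing to first order.
3. We show that DAFL, with any non-random tuning parameter, can fail completely in a range of signals where our rule is consistent (Theorem 5).

Section 2 describes the model and the estimators, and Section 3 gives their properties. Section 4 treats sparsity recovery, and Section 5 concludes. The proofs are in the supplement.

**Notations.** We write $[a]=\{1,\dots,a\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$, applied entrywise to vectors. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|\cdot\|_F$ the Frobenius norm. An interval is a nonempty set of consecutive integers. In risk bounds, $\lesssim$ and $\asymp$ hide universal constants. A random array $\xi$ has *proxy* $\tau^2$ if $\mathbb E\exp\langle u,\xi\rangle\le\exp(\tau^2\langle u,u\rangle/2)$ for every non-random array $u$ of the same shape.

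## 2 Model and Estimation

### 2.1 Minimum identification with persistent zeros

All terms of (1.1) except $\mathbf E_t$ are treated as non-random. Random terms that are independent of the noise are covered by conditioning.

**(IC1)** (Identification). *For every $t$, $\mathbf C_t\mathbf 1_q=\mathbf 0$, $\mathbf C_t^\top\mathbf 1_p=\mathbf 0$ and $\min\{\boldsymbol\alpha_t\}=\min\{\boldsymbol\beta_t\}=0$.*

This is the identification used for sparsity by Cen et al. (2025). We need no condition on the number, strength or dynamics of the factors. We describe everything for the rows, as the columns are symmetric.

Under (IC1), the row means $\mathbf y_t=q^{-1}\mathbf X_t\mathbf 1_q$ satisfy

$$
y_{t,i}=\nu_t+\alpha_{t,i}+\xi_{t,i},\qquad \nu_t=\mu_t+q^{-1}\mathbf 1_q^\top\boldsymbol\beta_t,\qquad \boldsymbol\xi_t=q^{-1}\mathbf E_t\mathbf 1_q. \tag{2.1}
$$

We call $\nu=(\nu_t)_{t\in[T]}$ the *baseline*.

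A *pattern* is a set of cells $\mathcal A\subseteq[T]\times[p]$, with sections $\mathcal A_t=\{i:(t,i)\in\mathcal A\}$. A *spell* of $\mathcal A$ is a maximal run of consecutive cells of $\mathcal A$ in one row, and $K(\mathcal A)$ is the number of spells. The zero pattern is $\mathcal S=\{(t,i):\alpha_{t,i}=0\}$.

### 2.2 Parameter estimation

Since $\alpha_{t,i}\ge0$, any average of rows is an upper bound on the baseline, up to noise. The bound is tight when the averaged rows are zero. We therefore search for a low reference group that is large and changes rarely.

A *plan* $P=\{(I_j,G_j)\}$ is a partition of $[T]$ into intervals $I_j$, each with a nonempty group $G_j\subseteq[p]$. For a $T\times p$ array $v$, define $v^P\in\mathbb R^T$ by $v_t^P=|G_j|^{-1}\sum_{i\in G_j}v_{t,i}$ for $t\in I_j$. Put

$$
\chi(I,G)=\frac{|I|}{|G|}+\log\frac{ep}{|G|},\qquad \chi(P)=\sum_j\chi(I_j,G_j),\qquad \chi'(P)=\sum_j\frac{|I_j|+p}{|G_j|}.
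$$

Let $\tau=\sigma/\sqrt q$, with $\sigma$ from Assumption (E1) below. We use three estimators of $\nu$.

**Estimation under absolute error.** Let $\widehat\nu^{(1)}=y^{\widehat P}$, where $\widehat P$ minimizes

$$
\sum_{t=1}^Ty_t^P+8\tau\operatorname{pen}(P),\qquad \operatorname{pen}(P)=\sum_j\{|I_j|\,\chi(I_j,G_j)\}^{1/2}. \tag{2.2}
$$

This is a precision-corrected minimum in the spirit of Chernozhukov et al. (2013), taken over switching references as in Herbster and Warmuth (1998).

**Estimation under squared error.** Let $\widehat\nu^{(2)}=y^{\widehat P}$, where $\widehat P$ minimizes

$$
\Gamma(P)+36\tau^2\chi(P),\qquad \Gamma(P)=\max_{P'}\big\{\|(y^P-y^{P'})_+\|^2-36\tau^2\chi(P')\big\}_+. \tag{2.3}
$$

This is a one-sided form of the comparison rule of Goldenshluger and Lepski (2011). A plan is charged only for lying above its competitors.

**A convex estimator.** Put $\Omega_I=64\tau^2(|I|+p)$. The variables are a vector $v\in\mathbb R^T$, a $T\times p$ matrix $\mathbf U$, and weights $\boldsymbol\omega_I\in[0,\infty)^p$ for each interval $I$. Write $x_I=\mathbf 1_p^\top\boldsymbol\omega_I$, and let $\mathbf U_I$ be the restriction of $\mathbf U$ to the dates in $I$. With $0/0=0$, minimize

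$$
\sum_t\Big(\sum_{I\ni t}\boldsymbol\omega_I^\top\mathbf y_t-v_t\Big)^2+\sum_I\Omega_I\frac{\|\boldsymbol\omega_I\|^2}{x_I}+\sum_I\big(\|\mathbf U_I\|^2-\Omega_I\big)_+ \tag{2.4}
$$

subject to $\sum_{I\ni t}x_I=1$ and $U_{t,i}\le y_{t,i}-v_t$ for all $t,i$. Let $\widehat\nu^{(3)}$ be the $v$-component of any feasible point whose value is within $\tau^2$ of the infimum.

The first two sums keep $v$ near an average of rows, so it cannot be much too low. The last sum keeps $v$ below the data, up to a residual that resembles noise, so it cannot be much too high. Using the spectral norm to recognize noise is an idea from robust statistics (Diakonikolas et al., 2019).

**Estimation of grand mean and main effects.** Given an estimator $\widehat\nu$ and its column counterpart $\widehat\nu'$, set

$$
\widehat\alpha_{t,i}=y_{t,i}-\widehat\nu_t,\qquad \widehat\mu_t=\widehat\nu_t+\widehat\nu'_t-(pq)^{-1}\mathbf 1_p^\top\mathbf X_t\mathbf 1_q. \tag{2.5}
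$$

## 3 Assumptions and Theoretical Results

### 3.1 Assumptions

Throughout, $n$ is an integer with $1\le n\le p/2$, and $1\le L\le T$.

**(E1)** (Noise). *The array $(E_{t,ij})$ has proxy $\sigma^2$, and $\sigma$ is known.*

**(P1)** (Persistent zeros). *There is a pattern $\mathcal A\subseteq\mathcal S$ with $|\mathcal A_t|\ge n$ for every $t$ and $K(\mathcal A)\le nT/L$.*

Assumption (E1) allows heteroscedasticity and weak dependence along all three indices. It follows from the noise assumptions of Cen et al. (2025) when their innovations share a variance proxy. Their noise is a linear image of independent sub-Gaussian variables, and the map has bounded norm by Young's convolution inequality and their bounds on the noise loadings and scales. Under (E1), the array $\xi$ in (2.1) has proxy $\tau^2$.

In (P1), the pattern $\mathcal A$ is unknown. Its spells may be staggered, and no minimum length is imposed. If $|\mathcal A_t|=n$ at all dates, the condition says that the mean spell length is at least $L$. For $n=L=1$ it follows from (IC1).

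### 3.2 Theoretical results

Our first theorem compares each estimator with the best plan. It does not use (P1).

**Theorem 1** (Oracle inequalities). *Let (IC1) and (E1) hold. For every plan $P$,*

$$
\begin{aligned}
\mathbb E\|\widehat\nu^{(1)}-\nu\|_1&\lesssim\|\alpha^P\|_1+\tau\{T\chi(P)\}^{1/2},\\
\mathbb E\|\widehat\nu^{(2)}-\nu\|^2&\lesssim\|\alpha^P\|^2+\tau^2\chi(P),\\
\mathbb E\|\widehat\nu^{(3)}-\nu\|^2&\lesssim\|\alpha^P\|^2+\tau^2\chi'(P).
\end{aligned}
$$

Thus, under squared error, not knowing a group $G$ costs about $\tau^2\log(ep/|G|)$ once per interval, whatever the length of that interval.

For $r\in\{1,2\}$, let $\operatorname{Risk}_r(\widehat\mu)=(T^{-1}\sum_t\mathbb E|\widehat\mu_t-\mu_t|^r)^{2/r}$. Define $\operatorname{Risk}_r(\widehat\alpha)$ in the same way, averaging over $(t,i)$.

**Theorem 2** (Minimax rates). *Let the suprema run over all parameters and noise laws satisfying (IC1), (E1), (P1) for the rows with $(n,L)$, and (P1) for the columns with $(n',L')$, where $1\le n'\le q/2$ and $1\le L'\le T$. For $r\in\{1,2\}$,*

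$$
\inf_{\widehat\mu}\sup\operatorname{Risk}_r(\widehat\mu)\asymp\frac{\sigma^2}{q}\Big\{\frac1n+\frac{\log(ep/n)}{L}\Big\}+\frac{\sigma^2}{p}\Big\{\frac1{n'}+\frac{\log(eq/n')}{L'}\Big\}, \tag{3.1}
$$

$$
\inf_{\widehat\alpha}\sup\operatorname{Risk}_r(\widehat\alpha)\asymp\frac{\sigma^2}{q}\Big\{1+\frac{\log(ep/n)}{L}\Big\}. \tag{3.2}
$$

*Moreover:*

*(i) The estimators (2.5) based on $\widehat\nu^{(r)}$ attain these rates. Those based on $\widehat\nu^{(3)}$ satisfy the upper bounds with $p/n$ and $q/n'$ in place of the logarithms. They are therefore rate-optimal when $n\asymp p$ and $n'\asymp q$.*

*(ii) If the noise is restricted to be i.i.d. $\mathcal N(0,\sigma^2)$, the lower bound in (3.1) holds with $\log(ep/n)$ replaced by $\log^4(ep/n)/\log^3(ep)$, and likewise for the columns.*

By (ii), the rate (3.1) is also the Gaussian minimax rate when $n\le p^{1-c}$ and $n'\le q^{1-c}$ for a fixed $c>0$. Otherwise the two differ by at most a cubed logarithm.

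For $n=n'=L=L'=1$, the rates are those of Theorem 3(ii) in Cen et al. (2025). Their estimator uses $\min_iy_{t,i}$ for $\nu_t$ and cannot benefit from persistence. Under i.i.d. Gaussian noise, this minimum has bias of order $\tau\sqrt{\log p}$ even when every effect is zero at every date.

**Corollary 1.** *Consider a sequence of the classes in Theorem 2.*

*(i) The minimax risk in (3.1) is $O\{\sigma^2/(pq)\}$ if and only if $p/n$, $q/n'$, $p/L$ and $q/L'$ are bounded.*

*(ii) If $n\to\infty$ and $L/\log(ep/n)\to\infty$, the estimator based on $\widehat\nu^{(1)}$ satisfies*

$$
\frac1T\sum_t\mathbb E\max_i|\widehat\alpha_{t,i}-\alpha_{t,i}-\xi_{t,i}|=o(\tau).
$$

Part (ii) says that, at almost all dates, the main effects are estimated to first order as if the baseline were known. It requires no lower bound on the nonzero effects.

## 4 Sparsity Recovery under Weak Signals

We now estimate $\mathcal S$, under a stronger form of (P1).

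**(P2)** (Persistence and separation). *We have $|\mathcal S_t|\ge n$ for every $t$, $K(\mathcal S)\le nT/L$, and $\alpha_{t,i}\ge m>0$ for $(t,i)\notin\mathcal S$.*

Define

$$
s=\frac{qm^2}{\sigma^2},\qquad \kappa=sL,\qquad \Lambda=\log\frac{(e+\kappa)p}{n}.
$$

Here $s$ is the signal-to-noise ratio of one date, and $\kappa$ is that of a typical spell. When $s$ is small, the endpoints of a spell cannot be located exactly, so we count errors. Our loss is

$$
d(\widehat{\mathcal S},\mathcal S)=\frac1{nT}\sum_{t=1}^T\Big\{n\wedge\big(|\widehat{\mathcal S}_t\setminus\mathcal S_t|\vee|\mathcal S_t\setminus\widehat{\mathcal S}_t|\big)\Big\}\in[0,1]. \tag{4.1}
$$

The inner maximum is the number of insertions, deletions and substitutions needed to correct $\widehat{\mathcal S}_t$. For $n=1$, the loss is the fraction of dates with a wrong zero set. For $n\asymp p$, it is of the same order as the fraction of misclassified cells.

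### 4.1 Regularized estimation

Both rules below use $(\sigma,m,n,L)$ and a tolerance $\eta\in(0,1/16]$. Each specifies a number $H_0$. Put $h=\lceil H_0/s\rceil$ and $H=sh$, and cut time into $N=\lfloor T/h\rfloor$ windows of $h$ dates. Let $z_{w,i}$ be the average of $y_{t,i}/m$ over window $w$.

Each rule selects a pattern in $[N]\times[p]$, and every date receives the labels of its window. The fewer than $h$ remaining dates are labeled arbitrarily.

**The quantile rule.** Take $H_0=2\eta^{-2}\{\log(8ep/n)+4n^{-1}\log(e+\kappa)\}$. Let $\widehat\theta_w$ be the $\lceil n/2\rceil$-th smallest of $z_{w,1},\dots,z_{w,p}$, and put $\phi_{w,i}=(z_{w,i}-\widehat\theta_w)_+\wedge1$. Minimize over all patterns

$$
\sum_{(w,i)\in\mathcal A}\Big(\phi_{w,i}-\frac12\Big)+\gamma K(\mathcal A),\qquad \gamma=\frac{\Lambda}{(1-8\eta)H}. \tag{4.2}
$$

**The flow rule.** This rule is for the case $|\mathcal S_t|=n$ at every date. Take $H_0=2\eta^{-2}\log(e+\kappa)$ and $A=1+[2\log\{p(e+\kappa)\}/H]^{1/2}$. Put $\phi'_{w,i}=(z_{w,i}-\min_jz_{w,j})\wedge A$, and minimize

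$$
\sum_{(w,i)\in\mathcal A}\phi'_{w,i}+\frac\Lambda HK(\mathcal A)\qquad\text{subject to }|\mathcal A_w|=n\text{ for all }w. \tag{4.3}
$$

Both rules average over time before removing the baseline. Their penalty counts spells, so it does not depend on the values of the nonzero effects.

### 4.2 Theoretical limits of sparsity recovery

Let $\mathcal D^*=\inf_{\widehat{\mathcal S}}\sup\mathbb E\,d(\widehat{\mathcal S},\mathcal S)$, with the supremum over (IC1), (E1) and (P2). Let $\mathcal D^*_=$ be the same quantity under the further restriction that $|\mathcal S_t|=n$ for all $t$.

**Theorem 3** (Minimax order of recovery). *If $T\ge4L$ and $s\le\Lambda$, then*

$$
\mathcal D^*\asymp1\wedge\frac\Lambda\kappa,
$$

*and the quantile rule with $\eta=1/16$ attains this order. Hence, under these conditions, $\mathcal D^*\to0$ if and only if $qm^2L/\{\sigma^2\log(ep/n)\}\to\infty$.*

If a fixed fraction of the rows is zero, even a small minority, effects of any order above $\sigma/\sqrt{qL}$ can therefore be recovered in the sense of (4.1). No factor of $\log p$ or $\log T$ is needed.

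**Theorem 4** (Exact asymptotic risk). *Let $T/L\to\infty$.*

*(i) If $n\to\infty$, $\kappa\to\infty$ and $s+\log(ep/n)=o(\log\kappa)$, then*

$$
\mathcal D^*=\{1+o(1)\}\,\frac{2\log\kappa}{\kappa}.
$$

*(ii) If $p\to\infty$, $n\le p^{1-c}$ for a fixed $c>0$, and $s+\log(e+\kappa)=o(\log p)$, then*

$$
\mathcal D^*_==\{1+o(1)\}\Big\{1\wedge\frac{2\log(p/n)}{\kappa}\Big\}.
$$

*The quantile rule attains (i) and the flow rule attains (ii), when $\eta\to0$ sufficiently slowly. The lower bounds here and in Theorem 3 hold even if the noise is i.i.d. $\mathcal N(0,\sigma^2)$ and $\mu_t$, $\boldsymbol\beta_t$, $\mathbf C_t$ are known to be zero.*

Both limits are asymptotically equal to $1\wedge(2\Lambda/\kappa)$. The reason is that a spell can be hidden when it is shorter than $2\Lambda/s$, which is a fraction $2\Lambda/\kappa$ of the typical length $L$.

Part (ii) with $n=1$ covers minimum identification without ties. There the lowest unit can be named at a non-vanishing fraction of dates, in the minimax sense, if and only if $\liminf\kappa/(2\log p)>1$.

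We next turn to DAFL. With $\widetilde\alpha_{t,i}=y_{t,i}-\min_jy_{t,j}$, it minimizes for each row

$$
\frac12\sum_t(\widetilde\alpha_{t,i}-a_t)^2+\lambda_\alpha\sum_{t\ge2}\frac{|a_t-a_{t-1}|}{\widetilde\alpha_{t,i}\vee\widetilde\alpha_{t-1,i}}+\lambda_\alpha\sum_t\frac{|a_t|}{\widetilde\alpha_{t,i}}, \tag{4.4}
$$

where infinite weights are read as constraints. A cell is declared zero if its fitted value is not positive. Sensitivity and specificity are the fractions of nonzero and of zero cells that are labeled correctly.

**Theorem 5** (Failure of DAFL for weak signals). *Let $p$ be even, let $\mu_t$, $\boldsymbol\beta_t$ and $\mathbf C_t$ vanish, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. At all dates, let $\alpha_{t,i}=0$ for $i\le p/2$ and $\alpha_{t,i}=m$ otherwise. Suppose $p\to\infty$ and $s\log p\to0$. Then, for any sequence of sample lengths $T$ and any non-random $\lambda_\alpha>0$ common to the rows, DAFL satisfies*

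$$
\mathbb E(\text{sensitivity}+\text{specificity})\to1,\qquad \liminf\mathbb E\,d(\widehat{\mathcal S},\mathcal S)\ge\tfrac12 .
$$

This example satisfies (P2) with $n=p/2$ and $L=T/4$, for $T\ge4$. By Theorem 3, the quantile rule is consistent on it as soon as $sT\to\infty$. Theorem 5 does not cover data-driven choices of $\lambda_\alpha$.

### 4.3 Practical implementation

For (2.2), the best group of each size on an interval is found by sorting the row sums. Dynamic programming over intervals then takes $O(T^2p\log p)$ operations. Problem (2.4) is a semidefinite program of polynomial size. We know no polynomial-time algorithm for (2.3).

Problem (4.2) separates over rows. Given the row means, the two-state algorithm of Viterbi (1967) solves it in $O(Tp)$ operations.

Problem (4.3) is a minimum-cost flow, as in multi-object tracking (Zhang et al., 2008). Give each cell capacity one and cost $\phi'_{w,i}$, and link it at no cost to the next cell of its row. Place a hub before each window and one after the last. A hub feeds the cells that follow it at cost $\Lambda/H$, and receives from the cells that precede it at no cost. An optimal integral flow of value $n$ from the first hub to the last solves (4.3).

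## 5 Concluding Remarks

The persistence of zeros governs both estimation and recovery under minimum identification. It divides the logarithmic cost of the identification by the spell length, and in the weak-signal regime it multiplies the effective signal by the spell length. Neither gain requires smoothness of the grand mean or of the nonzero effects.

Several questions remain. Outside the two regimes of Theorem 4 we have only the order of the recovery risk, and our recovery rules use $(m,n,L)$. When $n=o(p)$, our polynomial-time estimator is shown to be optimal for absolute error, and we do not know whether the squared-error rate can always be attained in polynomial time. Finally, the numerical constants in the penalties were chosen for the proofs, and we have not studied finite-sample performance.

---

# Supplementary Materials

## A Technical Proofs

Dividing the data by $\tau$, we take $\tau=1$ throughout.

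### A.1 Proof of theorems

**Proof of Theorem 1.** Let $Z_I$ and $Z'_I$ be as in Lemma A.2, and put

$$
Z=\sum_IZ_I,\qquad Z'=\sum_IZ'_I,\qquad Z''=\sum_I(|I|Z_I)^{1/2}.
$$

There are at most $T$ intervals of each length, so $\mathbb EZ+\mathbb EZ'\lesssim T/p$ and $\mathbb EZ''\lesssim T/\sqrt p$. These terms are absorbed in the stated bounds, because $\chi(P)$ and $\chi'(P)$ are at least $1\vee(T/p)$. Simultaneously for all plans,

$$
\|\xi^P\|_1\le4\operatorname{pen}(P)+Z'',\qquad \|\xi^P\|^2\le12\chi(P)+Z,\qquad \|\xi^P\|^2\le64\chi'(P)+Z'. \tag{A.1}
$$

*First estimator.* The term $\sum_t\nu_t$ is common to all plans in (2.2), and $\alpha\ge0$. Comparing $\widehat P$ with $P$ and using (A.1) gives

$$
\|\alpha^{\widehat P}\|_1+4\operatorname{pen}(\widehat P)\le\|\alpha^P\|_1+12\operatorname{pen}(P)+2Z''.
$$

The error $\|y^{\widehat P}-\nu\|_1$ is at most the left side plus $Z''$. Also $\operatorname{pen}(P)\le\{T\chi(P)\}^{1/2}$ by Cauchy–Schwarz. This proves the first bound.

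*Second estimator.* Since $\alpha^{P'}\ge0$, we have $(y^P-y^{P'})_+\le\alpha^P+|\xi^P|+|\xi^{P'}|$ entrywise. By (A.1), $\Gamma(P)\le3\|\alpha^P\|^2+36\chi(P)+6Z$. Hence

$$
\Gamma(\widehat P)+36\chi(\widehat P)\le V:=3\|\alpha^P\|^2+72\chi(P)+6Z .
$$

Both terms on the left are nonnegative. Therefore

$$
\begin{aligned}
\|(\nu-y^{\widehat P})_+\|^2&\le\|\xi^{\widehat P}\|^2\le12\chi(\widehat P)+Z\lesssim V,\\
\|(y^{\widehat P}-\nu)_+\|^2&\le2\{\Gamma(\widehat P)+36\chi(P)\}+2\|\alpha^P+\xi^P\|^2\lesssim V .
\end{aligned}
$$

Adding these and taking expectations proves the second bound.

*Third estimator.* Take $v=\nu$ and $\mathbf U=\xi$. Let $\boldsymbol\omega_{I_j}$ be the uniform probability vector on $G_j$, and let all other weights be zero. This point is feasible. By (A.1), each of the three sums in (2.4), evaluated at the computed solution, is at most

$$
V:=2\|\alpha^P\|^2+192\chi'(P)+3Z'+1 .
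$$

Averaging the inequality constraint over the groups of $P$ gives $\widehat v-\nu\le\alpha^P+\xi^P-\widehat U^P$. Moreover,

$$
\|\widehat U^P\|^2\le\sum_j\|\widehat{\mathbf U}_{I_j}\|^2/|G_j|\le64\chi'(P)+V .
$$

Thus $\|(\widehat v-\nu)_+\|^2\lesssim V$.

For the other side, put $u_t=\sum_{I\ni t}\widehat{\boldsymbol\omega}_I^\top\mathbf y_t$. Then $u_t\ge\nu_t+\sum_{I\ni t}\widehat{\boldsymbol\omega}_I^\top\boldsymbol\xi_t$. Let $\boldsymbol\Xi_I$ be the restriction of $\xi$ to the dates in $I$. Using Cauchy–Schwarz with $\sum_{I\ni t}\widehat x_I=1$, and then $\|\widehat{\boldsymbol\omega}_I\|^2/\widehat x_I\le1$, we get

$$
\|(\nu-u)_+\|^2\le\sum_I\frac{\|\boldsymbol\Xi_I\widehat{\boldsymbol\omega}_I\|^2}{\widehat x_I}\le\sum_I(\Omega_I+Z'_I)\frac{\|\widehat{\boldsymbol\omega}_I\|^2}{\widehat x_I}\le V+Z'.
$$

Since $\|u-\widehat v\|^2\le V$, we conclude that $\|(\nu-\widehat v)_+\|^2\lesssim V$. $\square$

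**Proof of Theorem 2.** *Upper bounds.* The plan of Lemma A.1 has $\alpha^P=0$ and

$$
\frac{\chi(P)}T\lesssim\frac1n+\frac{\log(ep/n)}L,\qquad \frac{\chi'(P)}T\lesssim\frac1n+\frac p{nL}.
$$

Let $\nu'_t=\mu_t+p^{-1}\mathbf 1_p^\top\boldsymbol\alpha_t$ be the column baseline. The errors of (2.5) are

$$
\widehat\alpha_{t,i}-\alpha_{t,i}=\xi_{t,i}-(\widehat\nu_t-\nu_t),\qquad \widehat\mu_t-\mu_t=(\widehat\nu_t-\nu_t)+(\widehat\nu'_t-\nu'_t)-\frac{\mathbf 1_p^\top\mathbf E_t\mathbf 1_q}{pq}. \tag{A.2}
$$

The last term has second moment at most $\sigma^2/(pq)$. Theorem 1 now gives the upper bounds and part (i).

*Lower bounds.* By Jensen's inequality and symmetry, it suffices to treat $r=1$ and the row terms. Set $\boldsymbol\beta_t=\mathbf 0$ and $\mathbf C_t=\mathbf 0$. Then $\mu=\nu$, and the column condition holds. Under i.i.d. Gaussian noise, the row means are sufficient and have unit variance.

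For the term $1/n$, use Gaussian noise and draw each $\nu_t$ independently and uniformly from $\{0,n^{-1/2}\}$. Put $\alpha_{t,i}=0$ for $i\le n$ and $\alpha_{t,i}=1-\nu_t$ otherwise. The two mean vectors at a date are at distance one, so the Bayes absolute error is of order at least $n^{-1/2}$.

For the term $1$ in (3.2), keep the first $n$ rows at zero, set $\nu=0$, and draw the other effects independently and uniformly from $\{0,1\}$. At least half of the cells then have Bayes error bounded below.

For the logarithmic terms, split $[T]$ into $\lfloor T/L\rfloor$ intervals of length at most $3L$. Form $n$ disjoint groups of $g=\lfloor p/n\rfloor\ge2$ rows, and put $\Delta^2=\log g/(12L)$. Independently for each interval, toss a fair coin and choose one row uniformly from each group. Let $\zeta_i$ indicate the chosen rows. On that interval, use one of two specifications.

- *Heads.* Set $\nu_t=-\Delta$, $\alpha_{t,i}=\Delta(1-\zeta_i)$ and $\xi_{t,i}=0$. Here $\zeta$ is part of the parameter.
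- *Tails.* Set $\nu_t=-\Delta/g$. On grouped rows, set $\alpha_{t,i}=0$ and $\xi_{t,i}=-\Delta(\zeta_i-1/g)$. On the other rows, set $\alpha_{t,i}=\Delta/g$ and $\xi_{t,i}=0$. Here $\zeta$ is part of the noise.

Every resulting parameter satisfies (IC1) and (P1). By Lemma A.3, independence and Cauchy–Schwarz within intervals,

$$
\log\mathbb E\exp\langle u,\xi\rangle\le\frac{2\Delta^2\cdot3L}{\log g}\|u\|_F^2=\frac12\|u\|_F^2 .
$$

Hence $\mathbf E_t=\boldsymbol\xi_t\mathbf 1_q^\top$ has proxy $q=\sigma^2$, as required by (E1).

Under both specifications $y_{t,i}=-\Delta\zeta_i$, so the data are independent of the coins. Given the data, the two values of $\nu_t$ differ by at least $\Delta/2$. The two values of $\alpha_{t,i}$ differ by $\Delta$ on $n(g-1)\ge p/3$ rows. Both Bayes absolute errors are thus at least a constant times $\Delta$. Since $\log g\asymp\log(ep/n)$, this completes (3.1) and (3.2).

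*Part (ii).* Theorem 2.1 of Carpentier et al. (2021) concerns independent $Y_i\sim\mathcal N(\theta+a_i,1)$, $i\in[p]$, with $a_i\ge0$ and at most $k\in[p-1]$ nonzero $a_i$. It states that the minimax expected absolute error for $\theta$ is at least a universal constant times

$$
\log^2\Big(1+\sqrt{k/(p-k)}\Big)\Big/\log^{3/2}\big\{1+(k/\sqrt p)^{2/3}\big\}.
$$

For $k=p-n$, this is at least a constant times $\varrho=\log^2(ep/n)/\log^{3/2}(ep)$. By the minimax theorem (Le Cam, 1986), some prior has Bayes risk at least half the minimax risk.

Independently on each interval $I$ above, draw $(\theta,a)$ from this prior and set $(\nu_t,\boldsymbol\alpha_t)=|I|^{-1/2}(\theta,a)$. Then (IC1) and (P1) hold, and the interval averages are sufficient. The Bayes absolute error for each $\nu_t$ is at least a constant times $\varrho/\sqrt{3L}$. The term $1/n$ was already obtained under Gaussian noise. $\square$

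**Proof of Theorem 3.** Put $J=nT/L$.

*Step 1: reduction to windows.* This step applies to both rules. Averaging (2.1) gives

$$
z_{w,i}=\theta_w+a_{w,i}+\varepsilon_{w,i},
$$

where $a_{w,i}\ge0$ and $\varepsilon$ has proxy $1/H$. Summing over sign patterns shows that, for a fixed set $R$ of $l$ cells and $u,x\ge0$,

$$
\mathbb E\exp\Big(u\sum_R|\varepsilon|\Big)\le2^le^{u^2l/(2H)},\qquad \mathbb P\Big(\sum_R|\varepsilon|\ge x\Big)\le2^le^{-Hx^2/(2l)}. \tag{A.3}
$$

Since $N\le T/h=J\kappa/(nH)$ and $H\ge1$,

$$
nN\le J\kappa,\qquad pNe^{-\Lambda}\le J. \tag{A.4}
$$

Let $\mathcal S^\circ_w$ be the zero set at the first date of window $w$. Then $K(\mathcal S^\circ)\le J$. Call a cell $(w,i)$ *mixed* if row $i$ has both zero and nonzero dates in window $w$. There are at most $2J$ mixed cells. An unmixed cell has $a_{w,i}=0$ if it lies in $\mathcal S^\circ$, and $a_{w,i}\ge1$ otherwise.

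Let $d_w=n\wedge(|\widehat{\mathcal S}_w\setminus\mathcal S^\circ_w|\vee|\mathcal S^\circ_w\setminus\widehat{\mathcal S}_w|)$. Accounting for mixed cells and the remaining dates,

$$
d(\widehat{\mathcal S},\mathcal S)\le\frac h{nT}\Big(\sum_wd_w+2J\Big)+\frac hT\le\frac H\kappa\Big(\frac1J\sum_wd_w+3\Big). \tag{A.5}
$$

*Step 2: the baseline.* Consider the quantile rule, and let $\mathcal B=\{w:|\widehat\theta_w-\theta_w|>\eta\}$. All but at most $8J/n$ windows have fewer than $n/4$ mixed cells. Fix such a window. It has more than $3n/4$ cells with $a_{w,i}=0$.

If $\widehat\theta_w>\theta_w+\eta$, more than $n/4$ of these cells have $\varepsilon_{w,i}>\eta$. If $\widehat\theta_w<\theta_w-\eta$, at least $n/2$ cells have $\varepsilon_{w,i}<-\eta$. With $k=\lceil n/4\rceil$, (A.3) and the choice of $H_0$ give

$$
\mathbb P(w\in\mathcal B)\le\binom pk2^ke^{-Hk\eta^2/2}\le\Big(\frac{8ep}ne^{-H\eta^2/2}\Big)^k\le\frac1{e+\kappa}.
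$$

By (A.4), $\mathbb E|\mathcal B|\le9J/n$.

Let $\mathcal B^+$ be the union of all intervals of windows in which the share of $\mathcal B$ exceeds $\eta$. A minimal subcover covers each window at most twice, so $|\mathcal B^+|\le2|\mathcal B|/\eta$. The windows in $\mathcal B^+$ therefore contribute at most $18J/\eta$ to $\mathbb E\sum_wd_w$.

*Step 3: error runs.* Let $R$ be a spell of $\widehat{\mathcal S}\triangle\mathcal S^\circ$, of length $l$. If more than $\eta l$ of its windows belong to $\mathcal B$, all its windows lie in $\mathcal B^+$. The runs with more than $\eta l$ mixed cells have total length at most $2J/\eta$. Call all other runs *regular*.

Regard patterns as empty outside $[N]$. A *boundary* of a pattern is an edge between consecutive cells of a row, exactly one of which is in the pattern. Thus $\mathcal A$ has $2K(\mathcal A)$ boundaries. Each of the two end edges of $R$ is a boundary of exactly one of $\widehat{\mathcal S}$ and $\mathcal S^\circ$. Let $j\in\{0,1,2\}$ count those that belong to $\mathcal S^\circ$. Then $K(\widehat{\mathcal S})-K(\widehat{\mathcal S}\triangle R)=1-j$.

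Put $\delta_{w,i}=|\phi_{w,i}-\mathbb 1\{(w,i)\notin\mathcal S^\circ\}|$. Correcting the run $R$ cannot decrease (4.2), so

$$
\sum_R(1/2-\delta_{w,i})+\gamma(1-j)\le0 .
$$

Always $\delta_{w,i}\le1$. For unmixed cells with $w\notin\mathcal B$, we have $\delta_{w,i}\le\eta+|\varepsilon_{w,i}|$. Write $b=1/2-4\eta$, so that $\gamma=\Lambda/(2bH)$. A regular run then satisfies

$$
\sum_R|\varepsilon|\ge(b+\eta)l+\gamma(1-j). \tag{A.6}
$$

We distinguish three cases, using $H\eta^2/2\ge\log4$ and $\sum_ll2^{-l}=2$.

(a) Suppose $j=0$. The square of the right side of (A.6) is at least $4b\gamma l+\eta^2l^2$. By (A.3), a fixed run satisfies (A.6) with probability at most $e^{-\Lambda}2^{-l}$. There are at most $pN$ candidates of each length, so by (A.4) the expected total length is at most $2J$.

(b) Suppose $j=1$, or $j=2$ and $l>\gamma/b$. Then (A.6) implies $\sum_R|\varepsilon|\ge\eta l$, which has probability at most $2^{-l}$. Such a run starts or ends at a boundary of $\mathcal S^\circ$, so there are at most $4J$ candidates of each length. The expected total length is at most $8J$.

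(c) Suppose $j=2$ and $l\le\gamma/b$. Distinct runs use distinct boundaries of $\mathcal S^\circ$, so there are at most $J$ such runs. Their total length is at most $J\gamma/b$.

Combining these bounds with (A.5), and using $1/\eta\ge16$, yields

$$
\mathbb E\,d(\widehat{\mathcal S},\mathcal S)\le\frac{2\Lambda}{(1-8\eta)^2\kappa}+\frac{21(H_0+s)}{\eta\kappa}. \tag{A.7}
$$

For $\eta=1/16$ and $s\le\Lambda$, the right side is at most a constant times $\Lambda/\kappa$. Since $d\le1$, the upper bound follows.

*Step 4: lower bound.* We apply Lemma A.4 to the following design, with integers $\ell\le L_1$ and $L\le L_1\le T$. The first $n$ rows are always zero. From the other rows, form $n$ groups of $g=\lfloor p/n\rfloor-1\ge p/(3n)$ rows. Take $\lfloor T/L_1\rfloor$ disjoint stretches of $L_1$ dates. Each pair of a group and a stretch is one trial, with $M=g\lfloor L_1/\ell\rfloor$ slots of length $\ell$. All other effects equal $m$.

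In this design, $n\le|\mathcal S_t|\le2n$ and $K(\mathcal S)\le n+nT/L_1$. If $s\ell\le2\Lambda$, then

$$
M\ge\frac p{3n}\Big(1\vee\frac\kappa{4\Lambda}\Big)\ge\frac{e^\Lambda}{21\Lambda}. \tag{A.8}
$$

Take $L_1=2\lceil L\rceil$ and $\ell=\lceil L\rceil\wedge\lfloor\Lambda/s\rfloor\ge1$. As $T\ge4L$, we have $L_1\le T$ and (P2) holds. Also $M\ge2$ and $s\ell\le\Lambda$.

By (A.8) and the last part of Lemma A.4, $\rho\le1/2$ when $\Lambda$ exceeds a universal constant $\Lambda_1$. Otherwise $\rho\le\Phi(\sqrt{\Lambda_1/2})<1$. Hence

$$
\mathcal D^*\gtrsim\lfloor T/L_1\rfloor\,\ell/T\gtrsim1\wedge(\Lambda/\kappa).
$$

The last assertion of the theorem follows from $1\le\log(ep/n)\le\Lambda\le\log(ep/n)+\log(1+\kappa)$. $\square$

**Proof of Theorem 4.** We fix $\eta$, take the limit, and then let $\eta\downarrow0$.

*Part (i).* The assumptions give $\Lambda\sim\log\kappa$ and $H_0+s=o(\log\kappa)$. The upper bound follows from (A.7).

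For the lower bound, use the design of Step 4 with $L_1=\lceil(1+\eta)L\rceil$ and $\ell=\lfloor(2-\eta)\Lambda/s\rfloor$. Then $\ell\to\infty$ and $\ell/L\to0$. Since $T/L\to\infty$, (P2) holds eventually. By (A.8), $\log M\ge\{1-o(1)\}\Lambda$, so $\rho\to0$. Lemma A.4 gives

$$
\mathcal D^*\ge\{1-\eta-o(1)\}\frac{(2-\eta)\Lambda}{(1+\eta)\kappa}.
$$

*Part (ii), upper bound.* Here $\Lambda\sim\log(p/n)\ge c\log p$. Use the notation of Step 1 for the flow rule. The pattern $\mathcal S^\circ$ is feasible in (4.3). Let $F=\widehat{\mathcal S}\setminus\mathcal S^\circ$, so that $\sum_wd_w=|F|$.

In each window, pair the cells $(w,i)\in F$ with the equally many cells $(w,j)\in\mathcal S^\circ\setminus\widehat{\mathcal S}$. Call a pair *spoiled* if either cell is mixed, if $\varepsilon_{w,j}>\eta$, or if $\min_k\varepsilon_{w,k}<1-A$. By (A.4), the number $Y$ of spoiled pairs satisfies

$$
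\mathbb EY\le2J+nNe^{-H\eta^2/2}+nNp\,e^{-H(A-1)^2/2}\le4J .
$$

For an unspoiled pair,

$$
z_{w,i}\wedge\big(\min_kz_{w,k}+A\big)\ge\theta_w+1-|\varepsilon_{w,i}|,\qquad z_{w,j}\le\theta_w+\eta .
$$

Thus $\phi'_{w,i}-\phi'_{w,j}\ge1-\eta-|\varepsilon_{w,i}|$. For a spoiled pair, the difference is at least $-A$. Comparing $\widehat{\mathcal S}$ with $\mathcal S^\circ$ in (4.3) gives

$$
(1-\eta)|F|+\frac\Lambda HK(\widehat{\mathcal S})\le\sum_F|\varepsilon|+(A+1)Y+\frac\Lambda HJ. \tag{A.9}
$$

In each row, list the cells outside $\mathcal S^\circ$ in time order. Let $\mathcal F$ be the non-random family of nonempty sets of successive cells in one of these lists. It has at most $pN$ members of each size. Put

$$
W=\sum_{R\in\mathcal F}\Big\{\sum_R|\varepsilon|-\Big(\frac12+\eta\Big)|R|-\frac\Lambda H\Big\}_+ .
$$

Use $x_+\le e^{Hx}$, (A.3) with $u=H$, and $\eta H\ge\log4$. A term with $|R|=l$ then has expectation at most $e^{-\Lambda}2^{-l}$, so $\mathbb EW\le J$.

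Each spell of $\widehat{\mathcal S}$ meets $F$ in a member of $\mathcal F$, or not at all. Hence

$$
\sum_F|\varepsilon|\le\Big(\frac12+\eta\Big)|F|+\frac\Lambda HK(\widehat{\mathcal S})+W .
$$

Substituting in (A.9) gives $(1/2-2\eta)\,\mathbb E|F|\le J(\Lambda/H+4A+5)$. By (A.5),

$$
\mathbb E\,d(\widehat{\mathcal S},\mathcal S)\le\frac{2\Lambda}{(1-4\eta)\kappa}+O\Big(\frac{HA}\kappa\Big).
$$

The assumptions give $H=o(\log p)$, and therefore $HA=H+[2H\log\{p(e+\kappa)\}]^{1/2}=o(\Lambda)$. Together with $d\le1$, this proves the upper bound.

*Part (ii), lower bound.* Form $n$ groups of $M=\lfloor p/n\rfloor$ rows, and set

$$
\ell=\lceil L\rceil\wedge\lfloor(2-\eta)\Lambda/s\rfloor,\qquad B_0=(\lfloor T/L\rfloor-1)\wedge\lfloor T/\ell\rfloor .
$$

Divide the first $B_0\ell$ dates into stretches of length $\ell$. Each pair of a group and a stretch is a trial, with one slot per row. At the later dates, the first $n$ rows are zero. All other effects equal $m$.

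Then $|\mathcal S_t|=n$ and $K(\mathcal S)\le n(B_0+1)\le J$. Since $\log M\sim\Lambda$, we have $\rho\to0$. Since $T/L\to\infty$ and $\Lambda/s\to\infty$,

$$
B_0\ell/T\sim1\wedge\{(2-\eta)\Lambda/\kappa\}.
$$

Lemma A.4 completes the proof. $\square$

**Proof of Theorem 5.** We show that, with high probability, the label of a cell depends only on $O(\log p)$ neighboring dates. Fix a row $i$, and write

$$
x_t=\widetilde\alpha_{t,i},\qquad f_t=\lambda_\alpha/x_t-x_t,\qquad c_t=\lambda_\alpha/(x_t\vee x_{t-1}).
$$

The fitted value is constrained to zero where $x_t=0$, so we may set $c_t=0$ when $x_t=x_{t-1}=0$. All sets $B$ below are subsets of $\{t:x_t>0\}$.

*Step 1: a cut problem.* We use the link between total variation and minimum cuts (Chambolle, 2005), in a form that we verify directly. Define

$$
Q(B)=\sum_{t\in B}f_t+\sum_{t\ge2}c_t\,|\mathbb 1_B(t)-\mathbb 1_B(t-1)| .
$$

The minimizer $\widehat a$ of (4.4) is nonnegative, since taking positive parts does not increase the objective. The optimality conditions on the nonnegative orthant give numbers $v_t\in[-c_t,c_t]$, with $v_1=v_{T+1}=0$. They satisfy $v_t=c_t\operatorname{sign}(\widehat a_t-\widehat a_{t-1})$ when $\widehat a_t\ne\widehat a_{t-1}$, and

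$$
\widehat a_t+f_t+v_t-v_{t+1}\ge0\quad\text{if }x_t>0,\qquad\text{with equality if }\widehat a_t>0 .
$$

Consequently,

$$
Q(B)\ge\sum_{t\in B}(f_t+v_t-v_{t+1})\ge-\sum_{t\in B}\widehat a_t,
$$

with equality throughout for $\widehat B=\{t:\widehat a_t>0\}$. So $\widehat B$ minimizes $Q$, and it is contained in every minimizer.

*Step 2: localization.* Fix a date $t$ and an integer $k\ge1$, and let $\mathcal W=[t-k,t+k]\cap[T]$. The function $Q$ is submodular, so it has a smallest minimizer $B^\circ$ among the subsets of $\mathcal W$. This set depends only on the $x_u$ with $|u-t|\le k+1$. From

$$
Q(\widehat B\cap B^\circ)+Q(\widehat B\cup B^\circ)\le Q(\widehat B)+Q(B^\circ)
$$

we obtain $B^\circ\subseteq\widehat B$.

Suppose $t\in\widehat B\setminus B^\circ$, and let $R$ be the maximal interval of $\widehat B\setminus B^\circ$ containing $t$. The neighbors of $R$ have the same labels under both sets. Thus

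$$
Q(B^\circ\cup R)-Q(B^\circ)=Q(\widehat B)-Q(\widehat B\setminus R)<0,
$$

which forces $R\not\subseteq\mathcal W$. So $R$ contains $I=\{t-k,\dots,t-1\}$ or $I=\{t+1,\dots,t+k\}$.

Let $a_p=\sqrt{2\log p}$, and suppose $x_u\in[a_p/2,2a_p]$ for all $u\in I$. The two end edges of $I$ then have weight at most $2\lambda_\alpha/a_p$ each. The inequalities $Q(\widehat B)\le Q(\widehat B\setminus I)$ and $Q(B^\circ)\le Q(B^\circ\cup I)$ imply

$$
\Big|\sum_{u\in I}f_u\Big|\le4\lambda_\alpha/a_p. \tag{A.10}
$$

*Step 3: anti-concentration.* We have $x_u=(y_{u,i}-\min_{j\ne i}y_{u,j})_+$ and $m=\sqrt s\to0$. By Gaussian tail bounds, outside an event of probability $O(p^{-1/64})$,

$$
|\xi_{u,i}|\le a_p/8,\qquad -\min_{j\ne i}y_{u,j}\in[3a_p/4,\,3a_p/2].
$$

Hence $\mathbb P(x_u\notin[a_p/2,2a_p])=O(p^{-1/64})$.

Fix one of the two intervals $I$. Let $\bar\xi\sim\mathcal N(0,1/k)$ be the mean of $\xi_{u,i}$ over $I$. Condition on the other rows and on the deviations $\xi_{u,i}-\bar\xi$, all of which are independent of $\bar\xi$.

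The values of $\bar\xi$ that place every $x_u$, $u\in I$, in $[a_p/2,2a_p]$ form an interval. On it, $\sum_If_u$ has derivative at most $-k\lambda_\alpha/(4a_p^2)$. So (A.10) confines $\bar\xi$ to an interval of length $32a_p/k$, which has probability at most $13a_p/\sqrt k$.

Take $k=\lceil M\log p\rceil$ with $M$ fixed. Then, uniformly in $t$, $T$ and $\lambda_\alpha$,

$$
\mathbb P(t\in\widehat B\setminus B^\circ)\le26\sqrt{2/M}+o(1).
$$

*Step 4: comparison of two rows.* Exchanging rows $1$ and $p$ of the data exchanges their local sets $B^\circ$. On the at most $2k+3$ relevant dates, this exchange moves the Gaussian mean by at most $\{2(2k+3)s\}^{1/2}\to0$ in Euclidean norm. Hence $\mathbb P(t\in B^\circ)$ differs by $o(1)$ between the two rows. Letting $M\to\infty$ gives, uniformly in $t$,

$$
\mathbb P\{(t,1)\in\widehat{\mathcal S}\}-\mathbb P\{(t,p)\in\widehat{\mathcal S}\}\to0 .
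$$

The rows in each half are exchangeable, so the first claim follows. With $n=p/2$, we have $d\ge1-(\text{sensitivity}+\text{specificity})/2$, which gives the second. $\square$

### A.2 Auxiliary results and proofs

**Proof of Corollary 1.** Part (i) follows by comparing each term of (3.1) with $\sigma^2/(pq)$. For part (ii), (A.2) shows that the maximum equals $|\widehat\nu_t^{(1)}-\nu_t|$. Now apply Theorem 1 with the plan of Lemma A.1. $\square$

**Lemma A.1.** *Under (P1), there is a plan $P$ with $\alpha^P=0$, at most $3T/L$ intervals, and all groups of size at least $n/2$.*

*Proof.* Starting at date $1$, extend an interval $I$ for as long as $G=\bigcap_{t\in I}\mathcal A_t$ has at least $n/2$ members. Then start a new interval. In each interval except possibly the last, more than $n/2$ spells of $\mathcal A$ end. So there are at most $1+2K(\mathcal A)/n\le3T/L$ intervals. $\square$

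**Lemma A.2.** *Let $\xi$ have proxy one. For an interval $I$, let $\boldsymbol\Xi_I$ be the restriction of $\xi$ to $I$, and let $\xi^{I,G}\in\mathbb R^{|I|}$ be its average over the rows in $G$. Define*

$$
Z_I=\max_G\{\|\xi^{I,G}\|^2-12\chi(I,G)\}_+,\qquad Z'_I=\{\|\boldsymbol\Xi_I\|^2-64(|I|+p)\}_+ .
$$

*Then $\mathbb EZ_I\le e^{-2|I|}/p$ and $\mathbb EZ'_I\le23e^{-|I|-p}$.*

*Proof.* Put $l=|I|$. If $x\in\mathbb R^l$ has proxy one and $g$ is an independent standard Gaussian vector, then

$$
\mathbb Ee^{\|x\|^2/4}=\mathbb Ee^{\langle g,x\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}=2^{l/2}.
$$

Apply this to $\sqrt k\,\xi^{I,G}$ with $k=|G|$, and use $u_+\le4e^{ku/4}$. Since $\binom pk\le(ep/k)^k$ and $k\log(ep/k)\ge\log(ep)$,

$$
\mathbb EZ_I\le4\cdot2^{l/2}e^{-3l}\sum_{k=1}^pe^{-2k\log(ep/k)}\le e^{-2l}/p .
$$

Next take $1/4$-nets of the unit spheres of $\mathbb R^l$ and $\mathbb R^p$, of sizes at most $9^l$ and $9^p$. The norm $\|\boldsymbol\Xi_I\|$ is at most twice the maximum of $|u^\top\boldsymbol\Xi_Iv|$ over the nets. Hence $\mathbb E\exp(\|\boldsymbol\Xi_I\|^2/16)\le\sqrt2\cdot9^{l+p}$. The second bound follows from $u_+\le16e^{u/16}$. $\square$

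**Lemma A.3.** *Let $\zeta$ be uniform on the standard basis of $\mathbb R^g$, where $g\ge2$. For all $u\in\mathbb R^g$,*

$$
\log\mathbb E\exp\langle u,\zeta-g^{-1}\mathbf 1_g\rangle\le2\|u\|^2/\log g .
$$

*Proof.* We may assume $\sum_iu_i=0$. Put $x=\|u\|$. If $x>\frac12\log g$, the left side is at most $x\le2x^2/\log g$. Otherwise, Taylor's formula gives

$$
g^{-1}\sum_ie^{u_i}\le1+\frac{x^2e^x}{2g}\le1+\frac{x^2}{2\sqrt g},
$$

and $\sqrt g\ge\log g$ finishes the proof. $\square$

For the last lemma, a *slot* is a set of $\ell$ consecutive cells in one row. A *trial* consists of $M\ge2$ disjoint slots. One of them, chosen uniformly, has zero effects, and the others have effects equal to $m$. Let $\Phi$ be the standard normal distribution function.

**Lemma A.4.** *Let $\mu_t$, $\boldsymbol\beta_t$ and $\mathbf C_t$ vanish, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Consider $B$ independent trials on disjoint sets of cells, with all other effects fixed. Suppose that each date meets at most $n$ trials and that always $|\mathcal S_t|\le2n$. For independent standard normal $g_1,\dots,g_M$, put*

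$$
\rho=\mathbb P\Big(g_1+\sqrt{s\ell}>\max_{2\le j\le M}g_j\Big).
$$

*Then, for every estimator and every $\eta\in(0,1)$, the Bayes risk under the loss (4.1) is at least*

$$
\frac{B\ell}{nT}\max\Big\{\frac{1-\rho}4,\ (1-\eta)\Big(1-\frac{4\rho}\eta\Big)\Big\}.
$$

*Moreover, $\rho\le\Phi(\sqrt{s\ell/2})$, and $\rho\to0$ if $M\to\infty$ with $\limsup s\ell/\log M<2$.*

*Proof.* If $|\widehat{\mathcal S}_t|>3n$, the loss at date $t$ is maximal. So we may assume $|\widehat{\mathcal S}_t|\le3n$. Among the cells of the trials at date $t$, let $u_t\le n$ count the missed zeros and $v_t\le3n$ the false zeros. The summand in (4.1) is at least

$$
u_t\vee(v_t/3)\ge(1-\eta)u_t+\eta v_t/3 .
$$

Fix a trial with zero slot $\iota$, and fix $j\in[\ell]$. Let $G$ be the set of its slots whose $j$-th cell is declared zero. The sum over $t$ of the last bound splits into $B\ell$ terms of the form

$$
(1-\eta)\mathbb 1\{\iota\notin G\}+\eta\,|G\setminus\{\iota\}|/3 .
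$$

The best guess of $\iota$ is the slot with the smallest sum of observations, and it is correct with probability $\rho$. For $\eta=3/4$, the term is at least $\mathbb 1\{G\ne\{\iota\}\}/4$, which gives the first bound.

For general $\eta$, the term is at least $1-\eta$ unless $\iota\in G$ and $|G|\le4/\eta$. This event has probability at most $4\rho/\eta$, because a uniformly chosen member of $G$ is a guess of $\iota$. This gives the second bound.

Finally, comparison with $g_2$ alone gives $\rho\le\Phi(\sqrt{s\ell/2})$. The last claim holds because $\max_{2\le j\le M}g_j/\sqrt{2\log M}\to1$ in probability. $\square$
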